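# Beyond the Right Boundary: Linear and Cubic Laws in the Stability Phase Diagram of Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether Adam keeps producing loss spikes depends on its two memory gaps, $\delta=1-\beta_1$ and $\gamma=1-\beta_2$. On the loss $|x|^n$, Tang, Chen and Liu observed a spiky wedge between two lines for $n>2$ and a cubic boundary for $n=2$. They derived the right edge of the wedge and left the other two boundaries empirical. We prove both scaling laws. For every $n\ge2$ and small gaps, Adam never crosses its stability threshold once $\gamma/\delta$ exceeds $(5n-2)/(n-1)$ by a fixed margin. For $n=4$ and every real $n\ge6$, macroscopic spikes recur along almost every trajectory in an explicit wedge adjoining the right boundary. Both statements hold under mild conditions on the initial state, and together they show that the left boundary is linear for these exponents. For the quadratic loss, we prove that the transition occurs at $\gamma\asymp\delta^3$.

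## 1 Introduction

| Exponent | Memory gaps | Threshold crossings | Initial states | Result |
|---|---|---|---|---|
| $n>2$ | $\gamma<\gamma_R$ | eventually stop | basin of a fixed point | Tang et al. (2026) |
| $n=4$ or $n\ge6$ | $\gamma_R<\gamma\le C\delta$, $C<C_-$ | recur, with large spikes | almost all with $v_0\ge\delta^n$ | Theorem 4 |
| $n\ge2$ | $\gamma\ge C\delta$, $C>C_+$ | none | any compact set with $x_0\ne0$ | Theorem 3 |
| $n=2$ | $\gamma\le c\delta^3$ | recur | almost all | Theorem 6(a) |
| $n=2$ | $K\delta^3\le\gamma\le3\delta$ | none | an open set | Theorem 6(b) |

*Table 1: Proved phases of Adam on the power-law loss, for small memory gaps.*

Training with Adam (Kingma and Ba, 2015) is often interrupted by sudden rises in the loss. One trigger is a crossing of the adaptive Edge of Stability (EoS), where the preconditioned curvature exceeds what the momentum iteration can tolerate (Cohen et al., 2022).

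Tang et al. (2026) mapped these crossings for $L(x)\propto|x|^n$. For $n>2$, their Theorem 3 shows that trajectories attracted to a rescaled fixed point stop crossing when
$$\gamma<\gamma_R:=1-(1-\delta)^{C_R},\qquad C_R=\frac{2(n-2)}n .$$
Bai et al. (2026) had obtained the same local stability condition for even $n$. The experiments of Tang et al. show more. Spikes persist above $\gamma_R$ until a left boundary $\gamma\simeq C_L\delta$, with fitted coefficient $C_L\simeq12(n-2)/(3n-4)$. This is the boundary that they identify in neural networks, and they leave its explanation open. For $n=2$ they fit $\gamma\simeq15.6\,\delta^{3.07}$.

**We extend the right-boundary theorem to the other side of $\gamma_R$ and prove the exponents of both empirical boundaries.** Adam behaves as a weakly damped oscillator. The first moment removes energy at a rate of order $\delta$, and variation of the second moment supplies energy at a rate of order $\gamma$. Their balance is controlled by the constants
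$$C_+=\frac{5n-2}{n-1},\qquad C_-=\frac{4(n-1)}{2n+1+(n+2)\alpha_n},\qquad 
\alpha_n=\begin{cases}0,&n\text{ an even integer},\\[2pt] \dfrac{4(n-1)}{\lfloor n\rfloor(n-2)^2},&\text{otherwise.}\end{cases}$$

There are three contributions. First, we establish a second non-spiky phase, $\gamma/\delta>C_+$, with no assumption that the trajectory starts near an attractor. Second, we prove that macroscopic spikes recur for $C_R<\gamma/\delta<C_-$ when $n=4$ or $n\ge6$. This range contains all six wall exponents measured by Tang et al. Third, we prove the cubic law for $n=2$. The results fix the boundary exponents, but they only bracket the coefficients.

## 2 One-dimensional model and its stability ratio

As in the right-boundary theorem, we take $L(x)=k|x|^n$ and omit the stabilizer $\epsilon$ and the bias corrections. Rescaling $x$, $m$ and $v$ reduces to learning rate $1$ and $L(x)=|x|^n/n$. With $g_t=L'(x_t)$, Adam acts on $\mathbb R^2\times(0,\infty)$ by
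$$x_{t+1}=x_t-\frac{m_t}{\sqrt{v_t}},\qquad m_{t+1}=\beta_1m_t+\delta g_{t+1},\qquad v_{t+1}=\beta_2v_t+\gamma g_{t+1}^2. \tag{1}$$
Setting $h_t=\delta/\sqrt{v_t}$ and $u_t=-m_t/\delta$ gives
$$x_{t+1}=x_t+h_tu_t,\qquad u_{t+1}=\beta_1u_t-g_{t+1}. \tag{2}$$
The ratio of the effective to the critical learning rate is unchanged by the rescaling. It equals
$$S_t=\frac{(n-1)h_t|x_t|^{n-2}}{2(1+\beta_1)} .$$
An EoS-triggered spike requires $S_t>1$.

Throughout, $0<\beta_1,\beta_2<1$, and $\Delta$ denotes the forward difference in $t$. "Almost every" refers to Lebesgue measure on $(x_0,m_0,v_0)$. We discard the null set $x_0=m_0=0$, which no other trajectory reaches.

**Lemma 1 (Fast decay is exceptional).** *Let $\lambda_1,\lambda_2,\lambda_3>0$ satisfy $\lambda_1\lambda_2\lambda_3<\beta_1\beta_2$. The initial states for which $x_t=O(\lambda_1^t)$, $m_t=O(\lambda_2^t)$ and $v_t=O(\lambda_3^t)$ form a null set.*

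*Proof.* The map (1) is a composition of three injective maps with Jacobians $1$, $\beta_1$ and $\beta_2$. The states obeying the three bounds with constant $j$ therefore have measure at most $4j^3(\lambda_1\lambda_2\lambda_3/(\beta_1\beta_2))^t$ for every $t$. Let $t\to\infty$ and take the union over integers $j$. ∎

## 3 Left boundary and its energy-balance mechanism

Define the oscillation amplitude $A_t$ and the length scale $\rho_t$ stored in the second moment by
$$\frac{A_t^n}n=L(x_t)+\frac{h_tu_t^2}2,\qquad \rho_t=v_t^{1/(2n-2)} .$$
We use the dimensionless quantities
$$\nu_t=\frac\delta{\rho_t},\qquad Z_t=\Big(\frac{A_t}{\rho_t}\Big)^{2n-2},\qquad \omega_t^2=h_tA_t^{n-2}=\nu_t\Big(\frac{A_t}{\rho_t}\Big)^{n-2}.$$
Here $\omega_t$ sets the oscillation frequency, and $S_t\le n\omega_t^2$.

The normalized point $(X_t,P_t)=(x_t/A_t,\ \sqrt{h_t}\,u_t/A_t^{n/2})$ lies on the curve $P^2/2+L(X)=1/n$. This curve is a periodic orbit of $\dot X=P$, $\dot P=-L'(X)$. Write $T_n$ for its period, $\langle\cdot\rangle$ for its time average, and $\kappa_n=\langle|X|^{2n-2}\rangle$.

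The smoothness of $L$ determines an order $\ell>2$. Take $\ell=n$ for $2<n<3$, any fixed integer $\ell\ge3$ for even $n$, and $\ell=\lfloor n\rfloor$ otherwise.

**Lemma 2 (Energy balance).** *Let $n\ge2$, $\delta\le\gamma$ and $Z_t\le M$. There is a corrected amplitude $\tilde A_t=A_t(1+O(\omega_t))$, a function of the state defined for small $\omega_t$, with the following properties. All constants depend only on $n,\ell,M$.*

*(i) If $\omega_t$ and $\gamma$ are small enough, then*
$$\begin{aligned}\Delta\log\tilde A_t&=P_t^2\Big[\frac\gamma4\big(1-Z_t|X_t|^{2n-2}\big)-\delta\Big]+O(\gamma\omega_t+\gamma^2+\omega_t^\ell),\\ \Delta\log v_t&=\gamma\big(Z_t|X_t|^{2n-2}-1\big)+O(\gamma\omega_t+\gamma^2).\end{aligned}\tag{3}$$

*(ii) Put $z_t=\kappa_n\tilde A_t^{2n-2}/v_t$ and $N=\lceil T_n/\omega_t\rceil$, and call $[t,t+N]$ a block. If $\chi_t:=\omega_t+\gamma/\omega_t+\omega_t^\ell/\gamma$ is small enough, then $A$, $\tilde A$ and $v$ vary by factors $1+O(\chi_t)$ on the block, and*
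$$\begin{aligned}\frac1N\log\frac{\tilde A_{t+N}}{\tilde A_t}&=-\frac{4\delta-\gamma}{2(n+2)}-\frac{\gamma z_t}{2(5n-2)}+O(\gamma\chi_t),\\ \frac1N\log\frac{v_{t+N}}{v_t}&=\gamma(z_t-1)+O(\gamma\chi_t).\end{aligned}\tag{4}$$

The proof is in Appendix A.1. In the slow time $\gamma t$, equation (4) is an Euler step for
$$(\log z)'=\frac{6n-3}{5n-2}\,(z_*-z),\qquad(\log v)'=z-1, \tag{5}$$
where
$$z_*=1+\frac{4(n-1)(5n-2)}{(n+2)(6n-3)}\Big(\frac1{C_+}-\frac\delta\gamma\Big).$$
**In this averaged system, the oscillation replenishes the second moment faster than it decays exactly when $\gamma/\delta>C_+$.**

**Theorem 3 (Non-spiky phase beyond the left boundary).** *Let $n\ge2$.*

*(a) Fix $C>C_+$ and $R\ge1$. There are $\gamma_0,K>0$ such that, whenever $C\delta\le\gamma\le\gamma_0$, every trajectory with $v_0\ge1/R$ and $g_0^2\ge v_0/R$ satisfies*
$$\sup_{t\ge1}S_t\le K\gamma^{1/2}<1,\qquad\limsup_{t\to\infty}S_t\le K\gamma^{3/2}.$$

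*(b) For even $n$, the constant $C_+$ in (a) cannot be lowered. Fix $2\le C<C_+$, $\theta\in(0,1)$, and an initial state with $x_0\ne0$ and $m_0=0$. If $\gamma=C\delta$ is small enough, then $\sup_{t\ge1}S_t\ge\gamma^\theta$.*

*Proof sketch.* A lower bound on $v_t$ suffices for (a). When $Z_t$ is small, (3) makes it grow. When it is moderate, (5) applies and $v_t$ grows because $z_*>1$. When it is large, the gradients raise $v_t$ directly. In (b) we have $0<z_*<1$, so $v_t$ decays for as long as the averaging is valid. Appendix A.2 gives the proof. ∎

The loss does not tend to zero in this phase, since $v_t$ stays bounded below. The next theorem treats the region adjoining the right boundary.

**Theorem 4 (Spiky wedge).** *Let $n=4$ or $n\ge6$. Then $C_R<C_-<2$. Fix $C\in(C_R,C_-)$. There are $\delta_0,c>0$ such that the following holds for $\delta\le\delta_0$ and $\gamma_R<\gamma\le C\delta$. Almost every trajectory with $v_0\ge\delta^n$ passes infinitely often through this cycle:*

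1. *a quiet interval of at least $c\,\delta^{-1}\log(1/\delta)$ steps, on which $|x_t|\le\delta$ and $S_t\le1/2$;*
2. *a later step with $S_t>1$;*
3. *a spike, at that step or afterwards, with $|x_t|\ge\sqrt\delta/12$.*

*Each cycle therefore raises the loss by a factor of at least $(144\,\delta)^{-n/2}$.*

*Proof sketch.* After a spike, the trajectory enters the range of Lemma 2. The amplitude then decays faster than $\rho_t$, and $v_t$ falls to a level that subcritical gradients cannot replenish. Staying subcritical from there on would contract volume too quickly for Lemma 1. Once the curvature is large enough, $|x_t|$ at least doubles at each step until the gradients reset $v_t$. Appendix A.3 gives the proof. ∎

**Corollary 5 (Linear law).** *Let $n=4$ or $n\ge6$. Fix a compact set of initial states that has positive measure and avoids $x_0=0$, and fix a sufficiently small $\gamma_0$. Let $\gamma_L(\delta)$ be the supremum of those $\gamma\le\gamma_0$ for which a positive-measure subset of these states crosses the threshold infinitely often. Then*
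$$C_R<C_-\le\liminf_{\delta\to0}\frac{\gamma_L(\delta)}\delta\le\limsup_{\delta\to0}\frac{\gamma_L(\delta)}\delta\le C_+ .$$

*Proof.* Theorem 4 gives the lower bound. Take $\gamma_0$ from Theorem 3(a) with $C=C_++1$. For any $C'>C_+$, that theorem also covers $C'\delta\le\gamma\le(C_++1)\delta$ once $\delta$ is small. ∎

| $n$ | $C_R$ | $C_-$ | Fitted $C_L$ | $C_+$ |
|---|---|---|---|---|
| 4 | 1.00 | 1.33 | 3.00 | 6.00 |
| 6 | 1.33 | 1.54 | 3.43 | 5.60 |
| 10 | 1.60 | 1.71 | 3.69 | 5.33 |

*Table 2: The proved bounds enclose the empirical formula of Tang et al. (2026).*

## 4 Cubic boundary for the quadratic loss

For $n=2$, Theorem 3 gives $C_+=8$. Below this ratio, Adam can still balance its energy just under the threshold, at $1-S_t\approx\gamma/(8\delta)$. The envelope $(-1)^tx_t$ then oscillates with a frequency of order $\sqrt{\gamma/\delta}$. **The cubic law marks the point where this frequency falls to the damping rate $\delta$.**

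**Theorem 6 (Cubic law).** *Let $n=2$ and $\frac12<\beta_1<1$.*

*(a) There is an absolute constant $c>0$ such that, if $\gamma\le c\delta^3$, almost every trajectory has both $S_t>1$ and $S_t<1$ infinitely often.*

*(b) Let $J$ be a compact subset of $[0,8)\setminus\{4\}$, for example $[0,3]$. There is $K>0$ such that, if $\gamma\ge K\delta^3$ and $\gamma/\delta\in J$, a nonempty open set of initial states has $S_t<1$ for all $t$ and*
$$\limsup_{t\to\infty}\Big|1-S_t-\frac\gamma{8\delta}\Big|\le K\sqrt{\gamma\delta}.$$

*Proof sketch.* For (a), we use one Lyapunov function within distance $O(\delta^2)$ of the threshold and another farther below it. The ratio $S_t$ rises by $O(\gamma)$ per step, so passing through their overlap takes at least order $\delta^2/\gamma$ steps. If $\gamma\le c\delta^3$, the damping during this passage outweighs the cost of changing functions. For (b), we average over the envelope oscillation with relative error $O(\sqrt{\delta^3/\gamma})$ and find an attracting equilibrium. Appendix A.4 gives the proof. ∎

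## 5 Conclusion and outlook

Beyond the right boundary lies a wedge of recurrent macroscopic spikes, followed at a larger ratio $\gamma/\delta$ by a phase with no crossings. For the quadratic loss, the corresponding transition has cubic scale. Three questions remain.

1. Does $\gamma_L(\delta)/\delta$ converge, and to what? We do not prove the fitted formula for $C_L$, or that there is a single transition between $C_-$ and $C_+$. The cubic coefficient is also undetermined.
2. Does Theorem 4 hold for $2<n<4$ and $4<n<6$? There the loss is not smooth enough for our error bounds. Its almost-everywhere conclusion also leaves any one prescribed initialization undecided.
3. How does the energy balance change on a core–wall landscape, or when $\epsilon>0$?

## 6 Related work

**Edge of Stability (EoS).** Cohen et al. (2022) identified the adaptive threshold, and Regis and Chewi (2026) model the nearby oscillations by a flow. For rank-one quadratics with $\beta_2>\beta_1^2$, Fong and Yang (2026) prove that Adam cannot stay uniformly below an explicit cutoff. In our normalization, the cutoff is about $1-\gamma/(2\delta)$ for small gaps and small $\epsilon$. They also construct subcritical four-cycles when $\beta_2\le\beta_1^2$. Theorem 6 shows that a gap of order $\gamma/\delta$ does occur above the cubic scale, and that the threshold itself is crossed below that scale. Its proof borrows two of their ideas: a Lyapunov function with a state-dependent weight, and a sign dichotomy above the threshold.

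**Loss spikes.** Ma et al. (2022) observed spike, oscillation and divergence regimes ordered by the ratio of the memory gaps. Bai et al. (2026) associate spikes on degenerate polynomials with an unstable fixed point, and support this by experiments. For $n=4$, Theorem 4 covers their whole spike regime to leading order in $\delta$. Bock and Weiß (2019) studied Adam's two-cycle and its eigenvalues. Loh et al. (2026) compute invariant circles of RMSProp and Adam numerically.

**Energy methods and averaging.** The energy defining $A_t$ is the Lyapunov function used for continuous-time Adam by Belotto da Silva and Gazeau (2020) and Barakat and Bianchi (2021). Its monotonicity condition corresponds to $\gamma\le4\delta$. We combine it with two classical tools, modified Hamiltonians (Hairer et al., 2006) and first-order averaging (Sanders et al., 2007).

## References

- Z. Bai, J. Zhao, Z. Zhou, Z.-Q. J. Xu and Y. Zhang. Towards understanding Adam convergence on highly degenerate polynomials. arXiv:2603.09581, 2026.
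- A. Barakat and P. Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. *SIAM J. Optim.* 31, 2021.
- A. Belotto da Silva and M. Gazeau. A general system of differential equations to model first-order adaptive algorithms. *JMLR* 21, 2020.
- S. Bock and M. Weiß. Non-convergence and limit cycles in the Adam optimizer. *ICANN*, 2019.
- J. Cohen et al. Adaptive gradient methods at the edge of stability. arXiv:2207.14484, 2022.
- Y. Fong and H. Yang. Adam at the edge of stability: adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638, 2026.
- E. Hairer, C. Lubich and G. Wanner. *Geometric Numerical Integration*, 2nd ed. Springer, 2006.
- D. Kingma and J. Ba. Adam: a method for stochastic optimization. *ICLR*, 2015.
- K. Loh, J. D. Mireles James, M. Tao and Z. Xu. The dynamics of RMSProp beyond the stability threshold. arXiv:2610.30078, 2026.
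- C. Ma, L. Wu and W. E. A qualitative study of the dynamic behavior for adaptive gradient algorithms. *MSML*, 2022.
- E. Regis and S. Chewi. A rod flow model for Adam at the edge of stability. arXiv:2605.06821, 2026.
- J. Sanders, F. Verhulst and J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer, 2007.
- M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.
- G. Tang, H. Chen and Z. Liu. Beyond quadratic loss: the stability phase diagram of Adam. arXiv:2609.18314, 2026.

## A Proofs

### A.1 Proof of Lemma 2

**The corrected amplitude.** Let $H(X,P)=P^2/2+L(X)$, and consider the symplectic Euler step
$$X^+=X+\omega P,\qquad P^+=P-\omega L'(X^+).$$
We use its modified Hamiltonian (Hairer et al., 2006, Chapter IX). For smooth $L$ and an integer $\ell\ge3$, there are functions $H_j$ such that $H_\omega=H+\sum_{j=1}^{\ell-2}\omega^jH_j$ satisfies
$$H_\omega(X^+,P^+)=H_\omega(X,P)+O(\omega^\ell) \tag{6}$$
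on bounded sets. Each $H_j$ is a linear combination, with universal coefficients, of $j$-fold Poisson brackets of $P^2/2$ and $L$. This covers even $n$.

For other $n\ge3$, the derivative $L^{(\ell-1)}$ is locally Lipschitz. Each $H_j$ is a polynomial in $P,L',\dots,L^{(j)}$, so its derivatives of order $\ell-1-j$ are locally Lipschitz. The difference in (6) thus has a Taylor expansion in $\omega$ with remainder $O(\omega^\ell)$. Its coefficients are universal polynomials in $P$ and the derivatives of $L$. They vanish identically because they vanish for all smooth $L$.

For $2<n<3$, take $H_\omega=H+\omega PL'(X)/2$. Since $L''$ is $(n-2)$-Hölder, the two summands change by $\pm\frac{\omega^2}2(L'^2-P^2L'')+O(\omega^n)$, with opposite signs. Hence (6) holds with $\ell=n$.

Give $X$ weight $1$ and $P$ weight $n/2$. A bracket lowers the total weight by $1+n/2$, so $H_j$ is homogeneous of weight $n+j(n-2)/2$. We may therefore define
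$$\tilde A_t^n/n=H_{\sqrt{h_t}}\big(x_t,\sqrt{h_t}\,u_t\big)=A_t^nH_{\omega_t}(X_t,P_t).$$
Then $\tilde A_t=A_t(1+O(\omega_t))$.

**Part (i).** Drop the subscript $t$. The identity $v_{t+1}/v_t=1-\gamma+\gamma Z|X^+|^{2n-2}$ gives the second line of (3). It also gives
$$f:=\sqrt{h_{t+1}/h_t}=1+\frac\gamma4\big(1-Z|X|^{2n-2}\big)+O(\gamma\omega+\gamma^2).$$
By (2) and homogeneity,
$$\tilde A_{t+1}^n/n=A^nH_{f\omega}\big(X^+,f(P^+-\delta P)\big).$$
The $H_j$ are locally Lipschitz, so the last factor equals
$$H_\omega(X^+,P^+)+(f-1-\delta)P^2+O(\gamma\omega+\gamma^2).$$
Apply (6), divide by $H_\omega(X,P)=1/n+O(\omega)$, and take logarithms. This proves (3).

**Part (ii).** Write $\chi=\chi_t$, and note that $N\gamma=O(\chi)$ and $\omega_t^\ell\le\gamma\chi$. Induction using (3), with $2M$ in place of $M$, shows that $\tilde A$ and $v$ vary by factors $1+O(\chi)$ on the block. The same then holds for $A$, $Z$ and $\omega$.

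The computation in (i), applied to $H$, gives $A_{s+1}/A_s=1+O(\omega_t^2+\gamma)$. Consequently
$$(X_{s+1},P_{s+1})=(X_s,P_s)+\omega_t\big(P_s,-L'(X_s)\big)+O(\omega_t\chi).$$
The vector field is Lipschitz on bounded sets. By the discrete Gronwall inequality, these points follow one period of the orbit within $O(\chi)$. Block averages of Lipschitz functions therefore equal their orbit averages up to $O(\chi)$.

For $a\ge0$, the derivative of $|X|^aXP$ along the orbit is $(a+1)|X|^aP^2-|X|^{a+n}$, and its average is zero. Substituting $|X|^n=1-nP^2/2$ gives
$$\langle|X|^aP^2\rangle=\frac{2\langle|X|^a\rangle}{2a+2+n}.$$
Sum (3) over the block and use this identity with $a=0$ and $a=2n-2$. The result is (4). ∎

### A.2 Proof of Theorem 3

**Lemma 7 (Large amplitudes replenish the second moment).** *There is $M_0=M_0(n)\ge1$ with the following property. Suppose $\delta\le\gamma$ and $\gamma^2\le\nu_t\le1/100$, and put $N=\lceil\nu_t^{-1/2}\rceil$. If $Z_t>M_0$, then $v_{t+N}\ge(1+\gamma)v_t$.*

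*Proof.* Assume $v_{t+N}<(1+\gamma)v_t$ and write $\rho=\rho_t$. We have $N\ge10$ and $\gamma N\le2$, so $\beta_1^N\ge\beta_2^N\ge e^{-4}$. Since $v_{s+1}\ge\beta_2v_s$, it follows that $v_s\asymp v_t$ for $t\le s\le t+N$. Moreover,
$$\gamma\beta_2^N\sum_{s=t+1}^{t+N}g_s^2\le v_{t+N}-\beta_2^Nv_t\le\gamma(N+1)v_t .$$
Hence $\sum|g_s|=O(N\rho^{n-1})$. The first and last thirds of the window also each contain a time with $|x_s|=O(\rho)$.

Using (2) and $N^2\asymp\rho/\delta$, we get
$$x_{s+1}-x_s=h_s\beta_1^{s-t}u_t+O(\rho/N).$$
The main terms share a sign. Summing between the two times gives $h_t|u_t|=O(\rho/N)$, and summing back to $t$ gives $|x_t|=O(\rho)$. Finally, $h_tu_t^2=O(\rho^2/(N^2h_t))=O(\rho^n)$. Thus $Z_t$ is bounded in terms of $n$. ∎

*Proof of Theorem 3(a).* For $t\ge1$ we have $\gamma g_t^2\le v_t$, so
$$|x_t|\le\gamma^{-1/(2n-2)}\rho_t,\qquad S_t\le n\,\nu_t\gamma^{-1/2}. \tag{7}$$
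It suffices to prove $\sup\nu_t=O(\gamma)$ and $\limsup\nu_t=O(\gamma^2)$. Initially $\nu_0\le R\gamma$ and $Z_0\ge1/R$. In the first two steps, $B$ is any fixed constant and $\gamma$ is small depending on $B$.

**Step 1: a floor for $Z$.** We claim that $Z_t\ge\zeta:=1/(40R)$ if $\nu_s\le B\gamma$ for all $s\le t$.

Suppose $Z_s\le1/10$. Then $\omega_s^2\le B\gamma$, so the errors in (3) are $o(\gamma)$ because $\ell>2$. Since $C_+>5$, we have $\delta<\gamma/5$, and the square bracket in (3) is positive. Also $\Delta\log v_s\le-0.9\gamma+o(\gamma)$. Therefore $z_{s+1}\ge z_s$.

If in addition $s\ge1$, the inverse formulas
$$v_{s-1}=\frac{v_s-\gamma g_s^2}{\beta_2},\qquad u_{s-1}=\frac{u_s+g_s}{\beta_1},\qquad x_{s-1}=x_s-h_{s-1}u_{s-1}$$
give $Z_{s-1}=Z_s(1+O(\omega_s+\gamma))$. A maximal run of times with $Z\le1/10$ thus begins with $Z\ge\min(1/R,1/20)$. Along the run, $z=\kappa_nZ(1+o(1))$ does not decrease. The claim follows.

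**Step 2: growth of $v$.** We claim there are $T\ge2$ and $D\ge1$, independent of $B$, with the following property. If $Z_t\ge\zeta$ and $D\gamma^2\le\nu_t\le B\gamma$, then $v_{t'}\ge(1+\gamma)v_t$ for some $t'\in(t,t+T/\gamma]$.

Lemma 7 handles $Z_t>M_0$. Otherwise $z_t\in[\kappa_n\zeta/2,\,2\kappa_nM_0]$. Because $\delta/\gamma\le1/C$, the value $z_*$ lies in a fixed compact subset of $(1,\infty)$. The solution $z$ of (5) then stays in a fixed compact subset of $(0,\infty)$ and converges to $z_*$, uniformly in these data. Choose $T$ so that $\log v$ in (5) has increased by at least $2$ at all slow times in $[T-1,T]$.

Consecutive blocks form an Euler scheme for (5), with step $O(\chi)$ and error $O(\chi)$ per unit of slow time. While $(\log z,\log v)$ is within distance $1$ of the solution, $Z$ is bounded and $\omega\asymp\sqrt{\nu_t}$. Hence $\chi=O(D^{-1/2})+o(1)$. For large $D$, Gronwall's inequality keeps the distance below $1$ up to slow time $T$. Any block endpoint with slow time in $[T-1,T]$ serves as $t'$.

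**Step 3: iteration.** Since $v_{s+1}\ge\beta_2v_s$, the quantity $\nu$ grows by a factor of at most $e^T$ in $T/\gamma$ steps. Take $B=e^TR$ and $t_0=0$. If $\nu_{t_i}\ge D\gamma^2$, let $t_{i+1}$ be the time given by Step 2. Otherwise let $t_{i+1}=t_i+1$.

By induction, $\nu_{t_i}\le\max(\nu_0,2D\gamma^2)\le R\gamma$, and $\nu_s\le B\gamma$ for $s\le t_{i+1}$. Step 1 then supplies the hypothesis $Z_{t_{i+1}}\ge\zeta$ for the next stage. Each use of Step 2 divides $\nu$ by at least $(1+\gamma)^{1/(2n-2)}$. Thus $\nu_{t_i}\le2D\gamma^2$ for all large $i$, and $\limsup\nu_t\le2e^TD\gamma^2$. ∎

*Proof of Theorem 3(b).* We have $z_*>0$ exactly when $C>4(n-1)/(2n+1)$, and this number is below $2$. So here $0<z_*<1$. Choose $\ell>4/\theta$. The value $Z_0>0$ is fixed, and $\nu_0\asymp\gamma$.

While $\gamma^{3/2}\le\nu\le\gamma^{\theta/2}$ and $z$ lies in a fixed compact subset of $(0,\infty)$, we have $\chi=o(1)$. Each block then changes $\log z$ by
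$$\gamma N\Big[\frac{6n-3}{5n-2}(z_*-z)+o(1)\Big].$$
Hence $z$ remains in such a compact set, and after $O(1/\gamma)$ steps it stays below $(1+z_*)/2$. By (4), $v$ grows by at most a bounded factor and then decays geometrically. Thus $\nu$ leaves the interval through its upper end.

The last block has $\omega^2\asymp\gamma^{\theta/2}$ and contains a time with $|X|\ge1/2$. At that time $S\asymp\gamma^{\theta/2}$, which exceeds $\gamma^\theta$ for small $\gamma$. ∎

### A.3 Proof of Theorem 4

The expression $4(n-1)/(2n+1+(n+2)\alpha)$ decreases in $\alpha\ge0$, is below $2$, and equals $C_R$ at $\alpha=1/(n-2)$. For $n\ge6$ we have $4(n-1)/(n-2)\le5<\lfloor n\rfloor$. Hence $\alpha_n<1/(n-2)$ in all the stated cases, and $C_R<C_-<2$.

Choose $\alpha\in(\alpha_n,1/(n-2))$ close to $\alpha_n$, and then take $\ell$ large if $n$ is even. This ensures
$$\frac{(1+\alpha)C}{2n-2}<\frac{4-C}{2(n+2)},\qquad\ell\alpha(n-2)^2>4(n-1). \tag{8}$$
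Since $C_R\ge1$, we have $\delta\le\gamma\le C\delta$. For small $\delta$, the difference $\beta_2-\beta_1^2$ is positive and of order $\delta$. Put $\underline v=\delta^n/12^{2n-2}$.

**Step 1: $\rho_t<\delta^{-3/4}$ infinitely often.** Suppose not. By Cauchy–Schwarz,
$$|m_t|\le\beta_1^t|m_0|+\delta\,(1-\beta_1^2/\beta_2)^{-1/2}\sqrt{v_t/\gamma}.$$
Together with $v_t\ge\beta_2^tv_0$, this gives $|x_{t+1}-x_t|=O(1)$ for large $t$, uniformly in $\delta$. By (7), on the segment between $x_t$ and $x_{t+1}$ we then have
$$h_tL''=O(\nu_t\gamma^{-1/2})=O(\delta^{5/4})\le\delta/2 .$$
Let $F_t=L(x_{t+1})+h_tu_t^2/2$. Use Taylor's formula, the identity $g_t=\beta_1u_{t-1}-u_t$, and $2u_{t-1}u_t\le u_{t-1}^2+u_t^2$. They give
$$F_t-F_{t-1}\le-\frac\delta4h_tu_t^2+\frac12(\beta_1h_t-h_{t-1})u_{t-1}^2\le-\frac\delta4h_tu_t^2,$$
where the last step uses $h_t\le h_{t-1}/\sqrt{\beta_2}$. Thus $x_t$ and $v_t$ are bounded, $h_t$ is bounded below, and $u_t\to0$. Then $g_t\to0$ and $v_t\to0$, a contradiction.

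**Step 2: entry into the averaging range.** We claim that if $v_T\ge\underline v$, then some $t\ge T$ satisfies
$$v_t\ge\underline v,\qquad\rho_t\le2\delta^{-3/4},\qquad Z_t\le M_0. \tag{9}$$
The first two conditions imply
$$\delta^{7/4}/2\le\nu_t\le12\,\delta^{(n-2)/(2n-2)}, \tag{10}$$
so Lemma 7 applies under them, with $\gamma N=O(\delta^{1/8})$.

Suppose (9) never holds. Starting at $T$, advance by one step when $\rho>2\delta^{-3/4}$, and by the window of Lemma 7 otherwise. Every window multiplies $v$ by at least $1+\gamma$. At the selected times, $v\ge\underline v$ always holds, and eventually $\rho\ge2\beta_2\delta^{-3/4}$ holds permanently. Inside a window, $v$ stays above $1-o(1)$ times its starting value. This contradicts Step 1.

**Step 3: the quiet interval.** Relabel a time satisfying (9) as $0$. Put
$$r=\beta_2^{1/(2n-2)},\qquad a=\alpha(n-2)\in(0,1),\qquad B_t=4M_0\rho_0\,r^{(1+\alpha)t}.$$
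By (8), we can fix $\tau>0$ such that $b:=a(n-2)/(2n-2)-\tau$ exceeds $2/\ell$. Let $t_1$ be the first time with $\nu_0r^{-t}\ge\delta^{-\tau}$. For $t\le t_1$, (10) gives
$$\delta^{7/4}/2\le\Omega_t^2:=\nu_0^a(\nu_0r^{-t})^{1-a}=O(\delta^b). \tag{11}$$

We claim that $A_t\le B_t$ for $t\le t_1$. Initially $A_0\le B_0/4$. Suppose the claim holds through time $s$. For $t\le s$,
$$1\le\frac{v_t}{\beta_2^tv_0}\le1+\gamma(4M_0)^{2n-2}\sum_{j\ge1}\beta_2^{\alpha j}=O(1).$$
It follows that $\rho_t\asymp\rho_0r^t$, that $Z_t=O(1)$, and that $\omega_t^2\asymp(A_t/B_t)^{n-2}\Omega_t^2=o(1)$. In particular, $A_t/B_t$ changes by a factor $1+o(1)$ in each step.

Suppose now that $s<t_1$ and $A_{s+1}>B_{s+1}$. Let $s_0\le s$ be the last time with $A\le B/2$. On $[s_0,s]$ we have $\omega_t\asymp\Omega_t$, so (11) and $\ell b>2$ give $\chi_t=o(1)$.

Divide $[s_0,s+1]$ into consecutive blocks, the last possibly incomplete. By (4) and the first inequality in (8), the ratio $\tilde A/B$ decreases over each complete block. Over the incomplete block it changes by a factor $1+o(1)$. Hence $A_{s+1}/B_{s+1}\le1/2+o(1)$, a contradiction. The claim is proved.

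There are at least $c\,\delta^{-1}\log(1/\delta)$ times $t\le t_1$ with $\nu_0r^{-t}\ge\delta^{-\tau/2}$. At these times $|x_t|\le B_t=O(\delta^{1+\tau/2})$ and $S_t=O(\delta^b)$. They form the quiet interval. We also have $\nu_{t_1}\asymp\delta^{-\tau}$.

**Step 4: the crossing.** Put $\Lambda_t=h_t|x_t|^{n-2}$ and $c_t=\beta_1h_t/h_{t-1}\in(0,1]$. From (2),
$$x_{t+1}=(1+c_t-\Lambda_t)x_t-c_tx_{t-1}. \tag{12}$$
The condition $\Lambda_t<6$ is equivalent to $|x_t|<\bar x_t$, where
$$\bar x_t=(6/h_t)^{1/(n-2)}=\rho_t(6/\nu_t)^{1/(n-2)},\qquad\bar x_{t-1}\le2\bar x_t .$$
It holds at $t_1-1$ and at $t_1$. Let $t_2$ be the first later time at which it fails.

For $t_1\le t<t_2$, (12) gives $|x_{t+1}|\le7\bar x_t$, and so
$$g_{t+1}^2/v_t=O\big(\nu_t^{-(2n-2)/(n-2)}\big).$$
Since $\nu_{t_1}$ is large, induction shows that this ratio is at most $1/2$ and that $v_{t+1}\le(1-\gamma/2)v_t$.

If $t_2=\infty$, then $\nu_t$ grows geometrically and these ratios are summable. Thus $v_t=O(\beta_2^t)$. With $q=\beta_2^{1/(2(n-2))}$, we obtain
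$$x_t=O(q^t),\qquad m_t=\sqrt{v_t}\,(x_t-x_{t+1})=O(q^{(n-1)t}).$$
The hypothesis $\gamma>\gamma_R$ says exactly that $q^n<\beta_1$. By Lemma 1, the original initial state lies in a fixed null set. Outside that set, $t_2$ is finite and $S_{t_2}\ge6(n-1)/4>1$.

**Step 5: the spike.** At $t=t_2$ we have $\Lambda_t\ge6$ and $|x_{t-1}|\le2|x_t|$. Whenever both inequalities hold, (12) gives $|x_{t+1}|\ge2|x_t|$. If $\Lambda$ stays at least $6$, then $|x|$ eventually exceeds $\sqrt\delta/12$.

Otherwise, let $s>t_2$ be the first time with $\Lambda_s<6$. Since $n\ge4$, we have $\Lambda_s\ge4\Lambda_{s-1}\sqrt{v_{s-1}/v_s}$. This forces $v_s>16v_{s-1}$, and hence $\gamma g_s^2\ge v_s/2$. Therefore
$$6|x_s|>\Lambda_s|x_s|=\frac{\delta|g_s|}{\sqrt{v_s}}\ge\frac\delta{\sqrt{2\gamma}}\ge\frac{\sqrt\delta}2 .$$
In both cases the trajectory reaches $|x|\ge\sqrt\delta/12$. At that time $v\ge\gamma g^2\ge\underline v$, so Step 2 applies again. Since $v_0\ge\underline v$ at the original starting time, the cycle repeats forever. ∎

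### A.4 Proof of Theorem 6

Write $\beta=\beta_1$ and $\sigma_t=2(1+\beta)-h_t=2(1+\beta)(1-S_t)$. Put $y_t=(-1)^tu_t$ and $d_t=y_t-y_{t-1}$, defining $u_{-1}$ by $x_0=\beta u_{-1}-u_0$. Eliminating $x$ from (2) gives
$$d_{t+1}=\beta d_t-\sigma_ty_t,\qquad y_{t+1}=y_t+d_{t+1},\qquad|x_t|=|y_t+\beta y_{t-1}|. \tag{13}$$

*Proof of Theorem 6(a).*

**Step 1: convergence of $y_t$ to a nonzero limit is exceptional.** In that event $d_t\to0$, $\sigma_t\to0$ and $v_t\to(1+\beta)^2y_\infty^2$. So $(y_t,d_t,\sigma_t)$ converges to one of the fixed points $(\pm y_*,0,0)$, where $y_*=\delta/(2(1+\beta)^2)$.

Let $\hat y$ be the relative perturbation of $y$. The linearized equations are
$$\hat y_{t+1}-(1+\beta)\hat y_t+\beta\hat y_{t-1}=-\sigma_t,\qquad\sigma_{t+1}=\beta_2\sigma_t+2\gamma(\hat y_{t+1}+\beta\hat y_t).$$
The characteristic polynomial is $(\lambda-1)(\lambda-\beta)(\lambda-\beta_2)+2\gamma\lambda(\lambda+\beta)$. By Vieta's formulas and $\beta>1/2$, its roots satisfy
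$$\prod_{i<j}(1-\lambda_i\lambda_j)=\gamma\big[\delta(1-\beta\beta_2)-2\beta(1+\beta_2)\big]<0 .$$
This product is nonnegative for any real cubic whose roots lie in the closed unit disk. Hence some root lies outside it.

We apply the center-stable manifold theorem (Shub, 1987, Theorem III.7). If a fixed point of a smooth local diffeomorphism has an eigenvalue of modulus greater than one, all orbits staying sufficiently near it lie in a $C^1$ submanifold of positive codimension. Preimages of null sets under (1) are null, so the event is null.

**Step 2: two Lyapunov functions.** Suppose $S_t\le1$ from some time on, and consider only those times. Then $h_t\le4$, so $v_t$ is bounded below and $x_t\not\to0$.

Put $a_t=\sigma_t/\delta^2\ge0$. Since $h_{t+1}\le(1+\gamma)h_t$, we have $a_{t+1}\ge a_t-4c\delta$. Call a time *low* if $a_t<1/20$, *high* if $a_t>1/10$, and *middle* otherwise.

Let $D_t=\beta d_t/\delta$ and $W_t=(y_t+D_t)^2+D_t^2$. Equation (13) becomes
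$$y_{t+1}+D_{t+1}=y_t+D_t-\delta a_ty_t,\qquad D_{t+1}=\beta(D_t-\delta a_ty_t).$$
At a low or middle time, use $4a|yD|\le8a^2y^2+D^2/2$ to get
$$\Delta W\le-\delta\big(2ay^2-4a|yD|-2\delta a^2y^2+D^2\big)\le-\delta\big(ay^2+D^2/2\big). \tag{14}$$
Since $W\le2y^2+3D^2$, a middle time gives $W_{t+1}\le(1-\delta/40)W_t$.

At a middle or high time, put $R_t=h_t/\sigma_t$. By (13),
$$x_{t+1}^2-x_t^2=h_ty_t(d_{t+1}+\beta d_t)=R_t(\beta^2d_t^2-d_{t+1}^2).$$
Thus $V_t:=x_t^2+\beta^2R_td_t^2$ also equals $x_{t+1}^2+R_td_{t+1}^2$. If neither $t$ nor $t+1$ is low, then $R_{t+1}/R_t\le(1+\gamma)(1+80c\delta)\le1+\delta$ for small $c$. Consequently
$$\Delta V_t=(\beta^2R_{t+1}-R_t)d_{t+1}^2\le-\delta R_td_{t+1}^2. \tag{15}$$

Finally, $V=((1+\beta)y-\delta D)^2+(h/a)D^2$, and $h\ge1$ at middle times. So there is an absolute constant $\kappa$ such that $x^2\le\kappa W$ at all times, $V\le\kappa W$ at non-low times, and $W\le\kappa V$ at middle times.

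**Step 3: $S_t>1$ infinitely often.** Under the assumption of Step 2, there are three cases.

Suppose there are finitely many low times. By (15), $x_t$ and $v_t$ are bounded, so $R_t$ is bounded below and $d_t\to0$. Then (13) gives $y_t\to0$ and $x_t\to0$, which is impossible.

Suppose there are infinitely many low times and infinitely many high times. Consider a maximal run $[t_1,t_2)$ of non-low times that contains a high time. It ends with at least $1/(80c\delta)-1\ge1/(160c\delta)$ middle times. Apply (15) before this final stretch and (14) during it. For small $c$,
$$W_{t_2}\le\kappa^2e^{-1/(6400c)}W_{t_1}\le W_{t_1}/2 .$$
Within the run, $x_t^2\le V_t\le\kappa W_{t_1}$. Between such runs, $W$ does not increase. Again $x_t\to0$, which is impossible.

Hence there are finitely many high times. By (14), $W_t$ converges and $D_t\to0$. Thus $y_t^2$ converges and $d_t\to0$, so $y_t$ converges. Its limit is nonzero because $x_t\not\to0$. By Step 1, the initial state lies in a null set.

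**Step 4: $S_t<1$ infinitely often.** Suppose $\sigma_t\le0$ for $t\ge T$. Then $v_t$ is bounded, and hence so are $x_t$ and $y_t$.

If $y_td_t\ge0$ for some $t\ge T$, we may assume by symmetry that both factors are nonnegative. They are not both zero. By (13), $y$ is then nondecreasing and has a positive limit, so Step 1 applies.

Otherwise $y_td_t<0$ for all $t\ge T$. The identity $y_t=y_{t+1}-d_{t+1}$ shows that $y$ keeps one sign, say positive. Then $\beta d_t\le d_{t+1}<0$, so $y_t$ converges at rate $O(\beta^t)$. A nonzero limit is covered by Step 1. A zero limit gives $x_t,m_t=O(\beta^t)$, and $v_t=O(\beta_2^t)$ because $\beta^2<\beta_2$. This event is null by Lemma 1. ∎

*Proof of Theorem 6(b).* Put $C=\gamma/\delta$ and $\mu=\delta/\sqrt C=\sqrt{\delta^3/\gamma}$. Both $\mu$ and $\delta\le\sqrt8\,\mu$ are small when $K$ is large. Constants below depend only on $J$.

**Step 1: amplitude and phase.** Define $s_t$, $p_t$, $\varphi_t\in(0,\pi)$, $\xi_t$ and a new amplitude variable $z_t$ by
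$$\sigma_t=(1-\sqrt\beta)^2+4\sqrt\beta\,s_t,\qquad s_t=Cp_t=\sin^2\frac{\varphi_t}2,$$
$$\xi_t=y_t-\sqrt\beta\,e^{-i\varphi_t}y_{t-1},\qquad z_t=\frac{|\xi_t|^2}{2s_tv_t}.$$
We work with $w=(p,\log z)$ in a fixed small neighborhood of $w_*=(1/8,0)$. By the choice of $J$, the value $s$ stays away from $1/2$ and $1$ there. Hence
$$\varphi\asymp\sin\varphi\asymp|e^{2i\varphi}-1|\asymp|e^{4i\varphi}-1|\asymp\sqrt C. \tag{16}$$

Equation (13) reads $y_{t+1}=2\sqrt\beta\cos\varphi_t\,y_t-\beta y_{t-1}$. It yields the exact identities
$$y_{t+1}-\sqrt\beta e^{-i\varphi_t}y_t=\sqrt\beta e^{i\varphi_t}\xi_t,\qquad|\xi_{t+1}|^2=\beta|\xi_t|^2+(\Delta\sigma_t)\,y_ty_{t+1}. \tag{17}$$
Drop the subscript $t$, and put $\psi=\arg\xi+3\varphi/2$ and $Y=|\xi|/\sin\varphi$. Then
$$y_t=Y\sin(\psi-\varphi/2),\qquad y_{t+1}=\sqrt\beta\,Y\sin(\psi+\varphi/2).$$
With $G=z-1-z\cos2\psi$, it follows that
$$x_{t+1}^2/v_t=1+G+O(\delta),\qquad y_ty_{t+1}=\tfrac12\sqrt\beta\,Y^2(1-2s-\cos2\psi).$$
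Since $h=4(1-s)+O(\delta)$, we have $\Delta\sigma=2\gamma(1-s)G+O(\gamma\delta)$. Therefore
$$\begin{aligned}\Delta\log v&=C\delta G+O(\delta^2),\\ \Delta p&=\tfrac\delta2(1-s)G+O(\delta^2),\\ \Delta\log|\xi|^2&=-\delta+\tfrac\delta{4p}\,G\,(1-2s-\cos2\psi)+O(\delta^2).\end{aligned}\tag{18}$$
In particular, $\Delta\varphi=O(\delta\varphi)$. The first identity in (17) now gives $\xi_{t+1}=e^{i\varphi}\xi_t(1+O(\delta))$. Thus $\Delta\psi=\varphi+O(\delta)$ modulo $2\pi$.

**Step 2: averaging.** By (18),
$$\Delta w=\delta f_0(w)+\delta\sum_{j=\pm2,\pm4}f_j(w)e^{ij\psi}+O(\delta^2).$$
The $f_j$ are smooth, uniformly in $C\in J$, and
$$f_0=\Big(\frac{(1-Cp)(z-1)}2,\ \ -1+\frac1{8p}-\frac{(1+8Cp)(z-1)}{8p}\Big).$$
Set
$$\hat w=w-\delta\sum_{j=\pm2,\pm4}\frac{f_j(w)e^{ij\psi}}{e^{ij\varphi}-1}.$$
By (16), $\hat w-w=O(\mu)$. Each coefficient $f_j(w)/(e^{ij\varphi}-1)$ has size $O(1/\sqrt C)$ and changes by $O(\delta/\sqrt C)$ per step. The oscillating terms therefore cancel up to $O(\delta\mu)$, which leaves
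$$\Delta\hat w=\delta f_0(\hat w)+O(\delta\mu).$$

**Step 3: trapping.** The field $f_0$ vanishes at $w_*$, where its Jacobian is
$$\begin{pmatrix}0&(1-C/8)/2\\-8&-(1+C)\end{pmatrix}.$$
The trace is negative and the determinant is positive, uniformly on $J$. The Lyapunov equation for this matrix gives inner-product norms, uniformly equivalent over $J$, in which
$$\|\hat w_{t+1}-w_*\|\le(1-c'\delta)\|\hat w_t-w_*\|+O(\delta\mu)$$
on a ball of fixed radius, for some $c'>0$.

For small $\mu$, a trajectory with $w_0$ in a smaller concentric open ball never leaves the larger one, and $\limsup\|w_t-w_*\|=O(\mu)$. These initial states form a nonempty open set, because $p_0$ determines $v_0$ and $z_0$ is then a positive definite quadratic form in $(x_0,m_0)$.

Along these trajectories $\sigma_t>0$, so $S_t<1$. Finally, $1-S_t=Cp_t+O(\delta^2)$, while $\delta^2=C\mu^2$ and $C\mu=\sqrt{\gamma\delta}$. This gives the stated bound. ∎
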